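# Small Subdifferentials of Quasiconvex Functions and the Radon–Nikodým Property

Claude

*Autonomous unpublished manuscript*

We determine the Banach spaces in which two small subdifferentials of quasiconvex analysis have enough elements. If a space has the Radon–Nikodým property, every continuous quasiconvex function with bounded sublevel sets is represented by the half-spaces of its Q-subgradients. Every other space carries such a function, even a Lipschitz one, with no Q-subgradient except at its unique minimizer. A space is Asplund if and only if, on every segment, every locally Lipschitz quasiconvex function has Fréchet subgradients at almost all points where its derivative along the segment is nonzero. If the dual is separable, their support function is the directional derivative at almost all of these points, and there is a single $C^1$ curve on which every continuous quasiconvex function is Fréchet subdifferentiable almost everywhere.

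*Keywords:* Q-subdifferential, Fréchet subdifferential, quasiconvexity, Radon–Nikodým property, Asplund space

*2020 Mathematics Subject Classification:* Primary 26B25, Secondary 46B22, 49J52

## 1. Introduction

The early subdifferentials of quasiconvex analysis, due to Greenberg and Pierskalla [6], Plastria [14] and Martínez-Legaz [11], are unbounded sets. Martínez-Legaz and Sach [12] asked for a small subdifferential whose nonemptiness forces quasiconvexity. They also recalled the convex model, in which the directional derivative is the support function of the subdifferential. Their candidate, the Q-subdifferential, lies in both the Fréchet and the Greenberg–Pierskalla subdifferentials. They proved, among other things, that a lower semicontinuous function is quasiconvex if it has Q-subgradients densely on every segment. Apart from convex functions and their increasing transforms, they obtained existence only for strictly quasiconvex functions on $\mathbb R^n$, under differentiability hypotheses.

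Daniilidis, Hadjisavvas and Martínez-Legaz [5] later intersected a local subdifferential with the normal cone to the sublevel set. Existence then comes from approximate mean value theorems such as [20], which give subgradients near a segment and not necessarily on it. Another source of subgradients is Crouzeix's almost everywhere differentiability theorem [4], with its infinite-dimensional versions [2, 15, 19, 21]. The null sets in these theorems may contain any prescribed segment.

Our purpose is to settle the existence question for the Q-subdifferential, and the existence question along segments for the intersection $\partial^S$ of the Fréchet and Greenberg–Pierskalla subdifferentials. A continuous convex function has subgradients everywhere, in any Banach space. For quasiconvex functions both answers depend on the space, even in the Lipschitz case. The first is governed by the Radon–Nikodým property (RNP) of $X$, and the second by the RNP of $X^*$, that is, by $X$ being Asplund.

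More precisely, $X$ has the RNP if and only if every continuous quasiconvex function with bounded sublevel sets is represented by the half-spaces of its Q-subgradients (Theorem 3.1). Without the RNP the Q-subdifferential can be empty at all points but one. The classical characterizations of the RNP by suprema that are not attained [3, 7] do not give this, because each sublevel set has a supporting hyperplane at every boundary point. The obstruction lies in the way these hyperplanes move with the level. This mechanism was suggested by Lomonosov's counterexample to the complex Bishop–Phelps theorem [10].

In an Asplund space, a continuous quasiconvex function has Fréchet subgradients at almost every point where a given curve crosses its level sets transversally (Theorem 4.3). If $X^*$ is separable, the convex formula for the directional derivative holds at almost all of these points. For locally Lipschitz functions we obtain an exact mean value formula and a necessary and sufficient condition for quasiconvexity in terms of $\partial^S$. This condition is valid in Asplund spaces and in no others (Theorem 4.5). The density argument is related to the use of porosity by Lindenstrauss and Preiss [9].

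Section 2 collects definitions and elementary properties. Section 3 treats the Q-subdifferential, and Section 4 treats subgradients along curves. In Section 5 we remove the transversality hypothesis, in separable spaces, for a residual set of $C^1$ curves that does not depend on the function.

## 2. Small subdifferentials: definitions and properties

Throughout, $X\neq\{0\}$ is a real Banach space with closed unit ball $B$. Functions defined on a subset of $X$ are extended by $+\infty$. For $f:X\to\mathbb R\cup\{+\infty\}$, $\lambda\in\mathbb R$ and $p\in X^*$ we write
$$S_\lambda=\{x: f(x)\le\lambda\},\qquad \sigma_p(\lambda)=\sup\{\langle p,x\rangle: x\in S_\lambda\},$$
with $\sup\emptyset=-\infty$. The function $f$ is quasiconvex if all the sets $S_\lambda$ are convex. For the RNP and Asplund spaces we refer to [1, 13].

**Definition 2.1.** Let $f(x_0)$ be finite and $x^*\in X^*$.

(i) $x^*\in\partial^Qf(x_0)$ if there is a non-decreasing $\varphi:\mathbb R\to[-\infty,+\infty]$, with $\varphi(0)=0$ and $\varphi'(0)=1$, such that
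$$f(x)\ge f(x_0)+\varphi(\langle x^*,x-x_0\rangle)\quad\forall x\in X.\tag{2.1}$$

(ii) $x^*\in\partial^Ff(x_0)$ if $f(x_0+u)\ge f(x_0)+\langle x^*,u\rangle+o(\|u\|)$ as $u\to0$.

(iii) $x^*\in\partial^{GP}f(x_0)$ if $\langle x^*,x-x_0\rangle\ge0$ implies $f(x)\ge f(x_0)$.

We set $\partial^Sf=\partial^Ff\cap\partial^{GP}f$.

The operator $\partial^S$ is a close variant of the one in [5]. By [12], $\partial^Qf\subset\partial^Sf$, and $0\in\partial^Qf(x_0)$ exactly when $x_0$ is a global minimizer. The set $\partial^Ff(x_0)$ is convex and norm closed.

The following criterion restates [12, Proposition 2.3] in terms of support functions.

**Lemma 2.2.** *Let $\lambda_0=f(x_0)$ be finite. Then $x^*\in\partial^Qf(x_0)$ if and only if*
$$\sigma_{x^*}(\lambda_0+h)\le\langle x^*,x_0\rangle+h+o(|h|)\qquad(h\to0).\tag{2.2}$$
*In this case $\sigma_{x^*}(\lambda_0)=\langle x^*,x_0\rangle$.*

**Proof.** Let $0<\varepsilon<1$. Suppose that (2.1) holds. For small $h\ne0$ we have $\varphi(h+\varepsilon|h|)>h$. Since $\varphi$ is non-decreasing, every $x\in S_{\lambda_0+h}$ satisfies $\langle x^*,x-x_0\rangle<h+\varepsilon|h|$. This gives (2.2), and the last assertion follows by letting $h\downarrow0$.

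Conversely, assume (2.2) and consider the non-decreasing function
$$m(t)=\inf\{f(x)-\lambda_0:\langle x^*,x-x_0\rangle\ge t\}.$$
For small $t\ne0$ we have $\sigma_{x^*}(\lambda_0+t-\varepsilon|t|)<\langle x^*,x_0\rangle+t$, whence $m(t)\ge t-\varepsilon|t|$. Letting $t\uparrow0$ also gives $m(0)\ge0$. Thus $\varphi(t)=\min\{m(t),t\}$ has the required properties. □

Now let $f$ be a continuous real-valued quasiconvex function on an open convex set $U$. For $x\in U$ put
$$L(x)=\{y\in U:f(y)<f(x)\},\qquad N(x)=\{p\in X^*:\langle p,y-x\rangle\le0\ \ \forall y\in L(x)\}.$$
The set $L(x)$ is open and convex.

**Lemma 2.3.** *For such $f$ and $x$ the following statements hold.*

(i) *$N(x)\setminus\{0\}\subset\partial^{GP}f(x)$ and $\partial^Ff(x)\subset N(x)$.*

(ii) *If $z+\eta B\subset L(x)$ with $\eta>0$, then $\langle p,x-z\rangle\ge\eta\|p\|$ for all $p\in N(x)$. Moreover, $\{p\in N(x):\langle p,x-z\rangle=1\}$ is nonempty, convex and weak\* compact.*

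(iii) *If $x+rw\in L(x)$ with $r>0$, then $f(y+hw')\le f(y)$ for all $(y,w')$ near $(x,w)$ and all $h\in[0,r]$.*

**Proof.** (i) A nonzero functional has no maximum on an open set, which gives the first inclusion. The second holds because $f\le f(x)$ on the segment from $x$ to any point of $L(x)$.

(ii) The inequality follows by taking the supremum of $\langle p,\cdot-x\rangle$ over $z+\eta B$. Separating $x$ from $L(x)$ gives a nonzero element of $N(x)$. So the set in question is nonempty, and it is bounded, convex and weak\* closed.

(iii) By continuity, $f(y+rw')<f(y)$ for $(y,w')$ near $(x,w)$. Now use quasiconvexity. □

## 3. Q-subdifferentials and the Radon–Nikodým property

**Theorem 3.1.** *The following statements are equivalent:*

(i) *$X$ has the RNP.*

(ii) *Every continuous quasiconvex $f:X\to\mathbb R$ with bounded sublevel sets satisfies*
$$f(y)=\sup\{f(x):\ x\in X,\ x^*\in\partial^Qf(x),\ \langle x^*,y-x\rangle\ge0\}\quad\forall y\in X.\tag{3.1}$$

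(iii) *Every Lipschitz quasiconvex $f:X\to\mathbb R$ with bounded sublevel sets has a Q-subgradient at some point that is not a global minimizer.*

The right-hand side of (3.1) is always quasiconvex in $y$, since its sublevel sets are intersections of convex sets. Thus, in spaces with the RNP, (3.1) characterizes quasiconvexity among continuous functions with bounded sublevel sets.

The proof rests on two propositions. The first uses Stegall's variational principle ([18]; see also [13, Chapter 5]): if $Z$ has the RNP, $A\subset Z$ is nonempty, closed and bounded, and $\Psi:A\to\mathbb R$ is continuous and bounded, then there are $z^*\in Z^*$ of arbitrarily small norm such that $\Psi+z^*$ attains its maximum on $A$.

**Proposition 3.2.** *Let $X$ have the RNP and let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. Suppose that $a<f(x_1)<b$, that $S_b$ is bounded, and that $\sigma_p(a)<\langle p,x_1\rangle$. Then for every $\varepsilon>0$ there are $q\in X^*$, $\kappa>0$ and $x_0\in X$ such that*
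$$\|q-p\|<\varepsilon,\qquad a<f(x_0)<b,\qquad \kappa q\in\partial^Qf(x_0).$$

**Proof.** Choose a $C^1$ function $\psi$ on $[a,b]$ with $\psi'>0$ and
$$\psi(a)>\sigma_p(a),\qquad\psi(f(x_1))<\langle p,x_1\rangle,\qquad\psi(b)>\sigma_p(b).$$
The set $A=\{(x,\lambda):a\le\lambda\le b,\ f(x)\le\lambda\}$ is closed and bounded in $X\times\mathbb R$, which has the RNP. The function $\Psi(x,\lambda)=\langle p,x\rangle-\psi(\lambda)$ is positive at $(x_1,f(x_1))$ and negative at the points of $A$ with $\lambda\in\{a,b\}$.

By Stegall's principle there are $q$ close to $p$ and $c\in\mathbb R$ close to $0$ such that, with $\chi(\lambda)=\psi(\lambda)-c\lambda$, the function $\langle q,x\rangle-\chi(\lambda)$ attains its maximum on $A$ at some $(x_0,\lambda_0)$. If the perturbation is small enough, then $a<\lambda_0<b$ and $\chi'>0$ on $[a,b]$. Hence $f(x_0)=\lambda_0$, for otherwise we could decrease $\lambda_0$. Maximality gives
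$$\sigma_q(\lambda)\le\langle q,x_0\rangle+\chi(\lambda)-\chi(\lambda_0)\qquad(a\le\lambda\le b).$$
By Lemma 2.2, $q/\chi'(\lambda_0)\in\partial^Qf(x_0)$. □

**Proposition 3.3.** *If $X$ fails the RNP, there are a Lipschitz quasiconvex $f:X\to\mathbb R$ and constants $\rho,R>0$ such that $\|x\|/R\le f(x)\le\|x\|/\rho$ for all $x$, and*
$$\partial^Qf(x)=\emptyset\quad\forall x\ne0.$$

**Proof.** *Step 1: a weak derivative that stays away from $X$.* By [1, Theorem 5.21] there is a Lipschitz map $\xi:[0,1]\to X$ that fails to be differentiable on a set of positive measure. Let $Y$ be a separable closed subspace containing its range. Let $T:L^1[0,1]\to Y$ be the bounded operator determined by $T\mathbf 1_{[s,t]}=\xi(t)-\xi(s)$.

Choose $e_j^*\in X^*$ with $\|e_j^*\|\le1$ and $\|y\|=\sup_j\langle e_j^*,y\rangle$ for $y\in Y$. Let $z_j$ be a Borel representative of $T^*e_j^*\in L^\infty[0,1]$ with $|z_j|\le\|T\|$. Put
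$$\delta_y(\omega)=\sup_j\big(z_j(\omega)-\langle e_j^*,y\rangle\big)\quad(y\in X),\qquad\delta(\omega)=\inf_{y\in Y}\delta_y(\omega).$$
The function $\delta_y(\omega)$ is bounded and Borel in $\omega$, and 1-Lipschitz in $y$. So the infimum may be taken over a countable dense set $D\subset Y$. For $y\in D$ and $s<t$,
$$\Big\|\frac{\xi(t)-\xi(s)}{t-s}-y\Big\|\le\frac1{t-s}\int_s^t\delta_y(\omega)\,d\omega.$$
If $\omega$ is a Lebesgue point of every $\delta_y$, $y\in D$, and $\delta(\omega)\le0$, it follows that the difference quotients of $\xi$ at $\omega$ are Cauchy. Therefore $\delta>0$ on a set of positive measure.

By Lusin's theorem there are $\rho>0$ and a compact set $F\subset[0,1]$ of positive measure such that
$$\delta>4\rho\ \text{ on }F,\qquad z_j|_F\text{ is continuous for every }j.\tag{3.2}$$
Replacing $\xi(t)$ by $\xi(t)-ty_0$, with $y_0\in Y$, changes each $z_j$ by a constant and leaves $\delta$ unchanged. We may therefore assume that $T\mathbf 1_F=0$.

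*Step 2: the function.* For $\lambda>0$ and $\omega\in F$ let
$$r(\lambda,\omega)=\rho\Big(1+\frac{\omega\lambda}{1+\lambda}\Big)\in[\rho,2\rho].$$
Let $K_\lambda$ be the closure of the set of $x\in X$ such that
$$\|x-Tu\|\le\int_Fr(\lambda,\omega)u(\omega)\,d\omega$$
for some probability density $u$ vanishing off $F$. These sets are convex and increase with $\lambda$. They satisfy $\rho B\subset K_\lambda\subset RB$, where $R=\|T\|+2\rho$. The support function of $K_\lambda$ is
$$k_q(\lambda)=\operatorname*{ess\,sup}_{\omega\in F}\big(T^*q(\omega)+r(\lambda,\omega)\|q\|\big)\qquad(q\in X^*),\tag{3.3}$$
which is continuous in $\lambda$. Define
$$f(x)=\inf\{\lambda>0:x\in\lambda K_\lambda\}.$$
For $\lambda<\lambda'$ we have $\lambda K_\lambda+(\lambda'-\lambda)\rho B\subset\lambda'K_{\lambda'}$. Hence $f$ is quasiconvex and $(1/\rho)$-Lipschitz, and it satisfies the stated bounds. By the continuity of $k_q$, we have $S_\lambda=\lambda K_\lambda$ and $\sigma_q(\lambda)=\lambda k_q(\lambda)$ for $\lambda>0$.

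*Step 3: a Q-subgradient singles out one point of $F$.* Suppose that $x^*\in\partial^Qf(x_0)$ with $x_0\ne0$. Then $\lambda_0=f(x_0)>0$ and $x^*\ne0$. Put
$$p=x^*/\|x^*\|,\qquad\hat x=x_0/\lambda_0\in K_{\lambda_0},\qquad m=k_p(\lambda_0).$$
By Lemma 2.2, $\langle p,\hat x\rangle=m$ and, for some $\beta\in\mathbb R$,
$$k_p(\lambda)\le m+\beta(\lambda-\lambda_0)+o(|\lambda-\lambda_0|).\tag{3.4}$$

Let $v=T^*p+r(\lambda_0,\cdot)$. Let $W$ be the set of $\omega\in F$ such that $\operatorname{ess\,sup}_{F\cap V}v=m$ for every neighbourhood $V$ of $\omega$; the essential supremum over a null set is $-\infty$. Using a finite cover, we see that
$$\operatorname*{ess\,sup}_{F'}v<m\quad\text{for every compact }F'\subset F\setminus W.\tag{3.5}$$
In particular $W\ne\emptyset$. For $\omega\in W$, (3.3) and the continuity of $r$ give
$$k_p(\lambda)\ge m+r(\lambda,\omega)-r(\lambda_0,\omega)\qquad(\lambda>0).$$
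Comparing with (3.4) on both sides of $\lambda_0$, we get $\beta=\rho\omega/(1+\lambda_0)^2$. So $W$ consists of a single point $\omega_0$.

*Step 4: the contradiction.* Fix $j$ and $\eta>0$. By (3.2) there is an open neighbourhood $V$ of $\omega_0$ with $z_j>z_j(\omega_0)-\eta$ on $F\cap V$. For $\tau>0$ and $q=p-\tau e_j^*$,
$$T^*q+r(\lambda_0,\cdot)\|q\|\le v+\tau(2\rho-z_j)\quad\text{a.e. on }F.$$
Applying (3.5) to $F\setminus V$, we obtain for small $\tau$
$$m-\tau\langle e_j^*,\hat x\rangle=\langle q,\hat x\rangle\le k_q(\lambda_0)\le m+\tau\big(2\rho-z_j(\omega_0)+\eta\big).$$
Since $j$ and $\eta$ are arbitrary, $\delta_{\hat x}(\omega_0)\le2\rho$. Also $\operatorname{dist}(\hat x,Y)\le2\rho$, because $\hat x\in K_{\lambda_0}$. Thus $\delta(\omega_0)\le4\rho$, contrary to (3.2). □

**Proof of Theorem 3.1.** (i) ⇒ (ii). The supremum in (3.1) is at most $f(y)$, because $\partial^Qf\subset\partial^{GP}f$. If $y$ is a global minimizer, equality follows by taking $x=y$ and $x^*=0$.

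Otherwise let $\inf f<a<b<f(y)$ and choose $z$ with $f(z)<a$. Let $w$ be the first point of the segment from $z$ to $y$ at which $f=b$. The set $G=\{f<b\}$ is open, convex and bounded. By separation there are $p_1,p_2\in X^*$ with
$$\langle p_1,x\rangle<\langle p_1,w\rangle\quad(x\in G),\qquad\sigma_{p_2}(a)<\langle p_2,w\rangle.$$
Since $y-w$ is a positive multiple of $w-z$, we have $\langle p_1,y\rangle>\langle p_1,w\rangle$. For small $\varepsilon>0$, the functional $p=p_1+\varepsilon p_2$ therefore satisfies
$$\sup_Gp<\langle p,y\rangle,\qquad\sigma_p(a)<\langle p,w\rangle.$$
A point $x_1\in[z,w)$ close to $w$ has $\langle p,x_1\rangle>\sigma_p(a)$ and $a<f(x_1)<b$. Apply Proposition 3.2 with $q$ so close to $p$ that $\sup_Gq<\langle q,y\rangle$. We get $x_0$ and $x^*=\kappa q\in\partial^Qf(x_0)$ with $f(x_0)>a$ and $\langle x^*,y-x_0\rangle>0$. Letting $a\uparrow f(y)$ proves (3.1).

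(ii) ⇒ (iii). A function with bounded sublevel sets is not constant. Apply (3.1) at a point $y$ with $f(y)>\inf f$.

(iii) ⇒ (i). This follows from Proposition 3.3. □

**Remark 3.4.** Smoothness and quasiconvexity alone do not give Q-subgradients, even in the plane. Let $f(x)=x_2/x_1$ on $\{x_1>0\}$. A Q-subgradient at $x$ must equal $\nabla f(x)$, which is orthogonal to $x$. The minorant in (2.1) then touches $f$ at $2x$ as well, so $\nabla f(2x)=\nabla f(x)$. But $\nabla f(2x)=\nabla f(x)/2\ne0$. This is why $\partial^S$ replaces $\partial^Q$ in the next section.

## 4. Subdifferentials along curves and Asplund spaces

Unless otherwise stated, $f:U\to\mathbb R$ is continuous and quasiconvex on an open convex set $U$. Let $\gamma:I\to U$ be a continuous curve on an open interval, and put $g=f\circ\gamma$. Directional derivatives are understood in the sense of Hadamard:
$$f'(x;d)=\lim_{h\downarrow0,\ d'\to d}\frac{f(x+hd')-f(x)}h.$$

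**Definition 4.1.** A parameter $t\in I$ is *transversal* if $\gamma'(t)$ exists and the set $\gamma(t)+\mathbb R\gamma'(t)$ meets $L(\gamma(t))$.

On an affinely parametrized segment, every point that does not minimize $f$ over the segment is transversal.

Theorem 3.2(i) of [12] passes from Fréchet subgradients to Greenberg–Pierskalla subgradients. The next lemma goes in the opposite direction. It requires no measurability.

**Lemma 4.2.** *Let $E\subset I$. Suppose that for each $t\in E$ the derivatives $\gamma'(t)$ and $g'(t)\in\mathbb R$ exist, and that $p(t)\in N(\gamma(t))$ satisfies $\langle p(t),\gamma'(t)\rangle>0$. Put*
$$x^*(t)=\frac{g'(t)}{\langle p(t),\gamma'(t)\rangle}\,p(t).$$

(i) *If $p(E)$ is norm separable, then $x^*(t)\in\partial^Ff(\gamma(t))$ for almost every $t\in E$.*

(ii) *If $X$ is separable, then for almost every $t\in E$,*
$$\liminf_{h\downarrow0,\ d'\to d}\frac{f(\gamma(t)+hd')-f(\gamma(t))}h\ge\langle x^*(t),d\rangle\quad\forall d\in X.$$

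**Proof.** Splitting $E$ into countably many sets, we may assume that $p$ is bounded. Give $p(E)$ the norm topology in case (i) and the weak\* topology in case (ii). In both cases it has a countable base $(V_n)$.

For each $n$, discard the points of the closed set $\overline{p^{-1}(V_n)}$ that are not density points of that set. This removes a null set. For every remaining $t\in E$ and every neighbourhood $V$ of $p(t)$,
$$\operatorname{dist}\big(t+\tau,\,p^{-1}(V)\big)=o(|\tau|)\qquad(\tau\to0).\tag{4.1}$$
Fix such a $t$ and write $x=\gamma(t)$, $v=\gamma'(t)$. Multiplying the map $p$ by a positive constant, we may assume that $\langle p(t),v\rangle=1$.

Let $A=B$ in case (i), and let $A$ be an arbitrary singleton in case (ii). For $\varepsilon>0$ and $d\in A$ put $\alpha_d=\langle p(t),d\rangle-\varepsilon$. Then $\langle p(t),d-\alpha_dv\rangle=\varepsilon$. So there is a neighbourhood $V$ of $p(t)$ such that
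$$\langle q,d-\alpha_dv\rangle>\varepsilon/2\qquad(q\in V,\ d\in A).$$

By (4.1), for small $h>0$ we can choose $s\in p^{-1}(V)$ with $s=t+h\alpha_d+o(h)$, uniformly in $d\in A$. If $\|d'-d\|\to0$, then
$$x+hd'-\gamma(s)=h(d-\alpha_dv)+o(h).$$
As $p$ is bounded, eventually $\langle p(s),x+hd'-\gamma(s)\rangle>0$. Since $p(s)\in N(\gamma(s))$, this implies
$$f(x+hd')\ge g(s)=f(x)+h\langle x^*(t),d\rangle-\varepsilon hg'(t)+o(h),$$
uniformly in $d\in A$. Both assertions follow, because $\varepsilon$ is arbitrary. □

We shall use the selection theorem of Jayne and Rogers [8]. It says that if $X$ is Asplund, every weak\* upper semicontinuous map from a metric space to the nonempty weak\* compact subsets of $X^*$ has a selection that is a pointwise norm limit of a sequence of norm continuous maps. On an interval, such a selection has norm separable range.

**Theorem 4.3.** *For almost every transversal $t$, the derivative $g'(t)$ exists and is finite, and the set*
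$$M(t)=\{x^*\in N(\gamma(t)):\langle x^*,\gamma'(t)\rangle=g'(t)\}$$
*is nonempty, convex, weak\* compact and contains $\partial^Ff(\gamma(t))$. Moreover, for almost every transversal $t$:*

(i) *if $X$ is Asplund, then $\partial^Ff(\gamma(t))\ne\emptyset$;*

(ii) *if $X$ is separable, then*
$$f'(\gamma(t);d)=\max\{\langle x^*,d\rangle:x^*\in M(t)\}\quad\forall d\in X;$$

(iii) *if $X^*$ is separable, then $\partial^Ff(\gamma(t))=M(t)$;*

(iv) *if $g'(t)\ne0$, then $\partial^Sf(\gamma(t))=\partial^Ff(\gamma(t))$.*

**Proof.** Write $x=\gamma(t)$ and $v=\gamma'(t)$. Since the curve can be reversed, it suffices to treat the set $E$ of those $t$ for which $x-rv\in L(x)$ for some $r>0$.

For $t\in E$, Lemma 2.3(iii) with $w=-v$ gives $g(t-h)\le g(t)\le g(t+h)$ for small $h>0$. By the Denjoy–Young–Saks theorem [16, Chapter IX], a real function has a finite derivative at almost every point where neither lower Dini derivative is $-\infty$. After removing a null set, we may thus assume that $g'(t)$ exists and $0\le g'(t)<\infty$ on $E$.

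By Lemma 2.3(ii), every nonzero $p\in N(x)$ satisfies $\langle p,v\rangle>0$, and
$$P(t)=\{p\in N(x):\langle p,v\rangle=1\}$$
is nonempty, convex and weak\* compact. Hence $M(t)=g'(t)P(t)$.

If $x^*\in\partial^Ff(x)$, then $x^*\in N(x)$ and $g(t+h)\ge g(t)+h\langle x^*,v\rangle+o(|h|)$ for both signs of $h$. So $x^*\in M(t)$. If $g'(t)\ne0$, then $x^*\neq0$, and Lemma 2.3(i) gives (iv).

(i) Let $t_0\in E$ and $z\in L(\gamma(t_0))$. By continuity there are $\eta>0$ and an open interval $J\ni t_0$ such that $z+\eta B\subset L(\gamma(s))$ for $s\in J$. The sets
$$\Phi(s)=\{p\in N(\gamma(s)):\langle p,\gamma(s)-z\rangle=1\}\qquad(s\in J)$$
are nonempty and lie in the ball of radius $1/\eta$. The graph of $\Phi$ is closed for the weak\* topology, because an inequality $f(y)<g(s)$ persists near $s$. Thus $\Phi$ is weak\* upper semicontinuous with compact values, and it has a selection with norm separable range. Apply Lemma 4.2(i) on $E\cap J$. Countably many such intervals cover $E$.

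(ii) For each $t\in E$ choose a weak\* dense sequence $(p_j(t))$ in $P(t)$. Apply Lemma 4.2(ii) to every $p_j$. For almost every $t\in E$ and all $d$, the lower limit of the difference quotients is then at least $g'(t)a$, where $a=\max_{p\in P(t)}\langle p,d\rangle$.

For the upper limit, let $\alpha>a$ and $w=d-\alpha v$. We claim that the ray $x+[0,\infty)w$ meets $L(x)$. Otherwise separation gives a nonzero $p\in N(x)$ with $\langle p,w\rangle\ge0$. Normalizing $p$ to lie in $P(t)$, we get $\langle p,d\rangle\ge\alpha$, which is false.

Now $x+hd'=\gamma(t+\alpha h)+hw'$, where $w'\to w$ as $h\downarrow0$ and $d'\to d$. By Lemma 2.3(iii),
$$f(x+hd')\le g(t+\alpha h)=f(x)+\alpha hg'(t)+o(h).$$
It remains to let $\alpha\downarrow a$.

(iii) Choose $(p_j(t))$ norm dense in $P(t)$ and apply Lemma 4.2(i) to every $p_j$. Since $\partial^Ff(x)$ is norm closed, it contains $g'(t)P(t)$ for almost every $t\in E$. □

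**Corollary 4.4.** *Let $X$ be Asplund, let $f:U\to\mathbb R$ be locally Lipschitz and quasiconvex, and let $\gamma:[0,1]\to U$ be Lipschitz and almost everywhere differentiable. Then $\partial^Sf(\gamma(t))\ne\emptyset$ for almost every $t$ with $g'(t)\ne0$. Furthermore,*
$$f(\gamma(1))-f(\gamma(0))=\int_0^1\langle x^*(t),\gamma'(t)\rangle\,dt,$$
*where $x^*(t)$ is any element of $\partial^Sf(\gamma(t))$ when this set is nonempty, and $x^*(t)=0$ otherwise.*

**Proof.** Where $\gamma'(t)$ and $g'(t)$ exist, the Lipschitz condition gives
$$f(\gamma(t)+h\gamma'(t))=g(t)+hg'(t)+o(|h|).$$
So $t$ is transversal if $g'(t)\ne0$, and Theorem 4.3 applies. Every Fréchet subgradient $x^*$ at a point where both derivatives exist satisfies $\langle x^*,\gamma'(t)\rangle=g'(t)$. Hence the integrand equals $g'$ almost everywhere. □

In particular, under these assumptions, if $f(b)>f(a)$ there are a point $x$ of the open segment $(a,b)$ and $x^*\in\partial^Sf(x)$ with $\langle x^*,b-a\rangle\ge f(b)-f(a)$. If $f$ is constant on no nondegenerate segment, the domain of $\partial^Sf$ is radially dense in the sense of [12].

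**Theorem 4.5.** *The following statements are equivalent:*

(i) *$X$ is Asplund.*

(ii) *A locally Lipschitz function $f$ on an open convex set $U\subset X$ is quasiconvex if and only if, on every segment in $U$, the set $\partial^Sf$ is nonempty at almost every point where $f$ has a nonzero derivative along the segment.*

(iii) *Whenever $f:X\to\mathbb R$ is Lipschitz and quasiconvex, $e\in X$, and $f(se)=s$ for $0<s<1$, there is $s\in(0,1)$ with $\partial^Ff(se)\ne\emptyset$.*

**Proof.** (i) ⇒ (ii). Necessity is Corollary 4.4. For sufficiency, suppose that $f$ exceeds $\max\{f(a),f(b)\}$ somewhere on $[a,b]$. By absolute continuity it does so, with nonzero derivative along the segment, on a set of positive measure. At one of these points $x$ there is $x^*\in\partial^{GP}f(x)$. Then $\langle x^*,a-x\rangle<0$ and $\langle x^*,b-x\rangle<0$, which is impossible.

(ii) ⇒ (iii). This is immediate.

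(iii) ⇒ (i). Suppose that $X$ is not Asplund. Choose $e\in X$ and $e^*\in X^*$ with $\langle e^*,e\rangle=1$. Then $Y=\ker e^*$ is not Asplund, so it has a separable subspace with nonseparable dual.

Apply Stegall's construction [17] to this subspace, and then the Hahn–Banach theorem. We obtain functionals $a_\tau\in Y^*$ $(0\le\tau<1)$ and vectors $y_J\in Y$, indexed by the half-open dyadic intervals $J\subset[0,1)$, such that
$$\|a_\tau\|\le1,\qquad\|y_J\|\le2,\qquad|\langle a_\tau,y_J\rangle-\mathbf 1_J(\tau)|\le1/4.\tag{4.2}$$
Extend $a_\tau$ to $X$ by $\langle a_\tau,e\rangle=0$. With $\psi(r)=\min\{2r,r/2\}$, define
$$f(x)=\sup_{0\le\tau<1}\big[\tau+\psi(\langle e^*+a_\tau,x\rangle-\tau)\big].$$
This is a finite supremum of equi-Lipschitz quasiconvex functions, so it is Lipschitz and quasiconvex.

Let $0\le s<1$ and $y\in Y$. Since $\psi(r)\le r-|r|/2$, the term of index $\tau$ at $x=se+y$ is at most
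$$s+\langle a_\tau,y\rangle-\tfrac12|s-\tau+\langle a_\tau,y\rangle|.$$
If $|s-\tau|>5\|y\|$, this is at most $s-\|y\|\le s+\langle a_s,y\rangle$. Consequently
$$f(se+y)\le s+\sup\{\langle a_\tau,y\rangle:|\tau-s|\le5\|y\|\}.\tag{4.3}$$
Taking $y=0$, and using the term $\tau=s$ for the reverse inequality, we get $f(se)=s$.

Suppose that $x^*\in\partial^Ff(se)$ with $0<s<1$. Then $\langle x^*,e\rangle=1$. For small $\ell=2^{-n}$, let $J$ be the dyadic interval of length $\ell$ with left endpoint in $[s+\ell,s+2\ell)$. Let $c$ be its midpoint and $y=(\ell/25)y_J$. Since $5\|y\|<\ell/2$, (4.2) and (4.3) give
$$f(se+y)\le s+\frac{\ell}{100},\qquad f(ce-y)\le c-\frac{3\ell}{100}.$$
Both points are at distance $O(\ell)$ from $se$. Adding the two subgradient inequalities yields
$$f(se+y)+f(ce-y)\ge s+c+o(\ell),$$
a contradiction. So (iii) fails. □

**Remark 4.6.** Transversality cannot be omitted from Theorem 4.3. With $\psi$ as above, the Lipschitz quasiconvex function $f(x_1,x_2)=\psi(x_2)$ has no Fréchet subgradient on the line $x_2=0$.

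## 5. Quasiconvexity and typical curves

Remark 4.6 uses a curve that runs inside a level set. We now show that, for most $C^1$ curves, no continuous quasiconvex function can be fitted to the curve in this way. In the $\Gamma$-null theorems of [9, 19, 21], the residual set of parametrizations is allowed to depend on the function. Here it is chosen first.

**Theorem 5.1.** *Let $X$ be separable. There is a dense $G_\delta$ set $\mathcal G\subset C^1([0,1],X)$ with the following property. Let $\gamma\in\mathcal G$, and let $f:U\to\mathbb R$ be continuous and quasiconvex on an open convex set. Then for almost every $t$ with $\gamma(t)\in U$ and $f(\gamma(t))>\inf f$, the derivative $f'(\gamma(t);\cdot)$ exists and is continuous and sublinear.*

*If $X^*$ is separable, then for almost every such $t$ this derivative is the support function of the nonempty weak\* compact set $\partial^Ff(\gamma(t))$. In that case $\partial^Ff(\gamma(t))\ne\emptyset$ for almost every $t$ with $\gamma(t)\in U$.*

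**Proof.** *Step 1: the curves.* Let $D$ be a countable dense subset of the unit sphere. For $e\in D$ consider the open cone $V_e=\{r(e+w):r>0,\ \|w\|<1/2\}$. Put
$$R_\gamma(s,t)=\gamma(s)-\gamma(t)-(s-t)\gamma'(t).$$
For integers $0\le i<n$ let
$$A_{n,i}=\Big[\frac{i+0.3}n,\frac{i+0.4}n\Big],\qquad A'_{n,i}=\Big[\frac{i+0.6}n,\frac{i+0.7}n\Big].$$
Let $O(e,n)$ be the set of curves $\gamma$ such that $R_\gamma(s,t)$ and $R_\gamma(t,s)$ lie in $V_e$ for all $i$, all $s\in A_{n,i}$ and all $t\in A'_{n,i}$. By compactness, $O(e,n)$ is open.

Given a $C^2$ curve $\gamma$ and $\varepsilon>0$, set
$$\gamma_n(t)=\gamma(t)+\frac\varepsilon n\cos(2\pi nt)\,e.$$
This curve is within $8\varepsilon$ of $\gamma$ in $C^1$. The function $\cos2\pi u$ has a positive second derivative on $[0.3,0.7]$. Hence the remainders of $\gamma_n$ at the pairs above have the form $(\varepsilon\kappa/n)e+O(n^{-2})$, uniformly, with $\kappa$ bounded below by a positive absolute constant. So $\gamma_n\in O(e,n)$ for large $n$. Since $C^2$ curves are dense, Baire's theorem shows that
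$$\mathcal G=\bigcap_{e\in D}\ \bigcap_{m\ge1}\ \bigcup_{n\ge m}O(e,n)$$
is a dense $G_\delta$ set.

*Step 2: points that are not local minimizers.* Fix $\gamma\in\mathcal G$ and $f$. Let $Z$ be the set of non-transversal $t\in(0,1)$ for which $\gamma(t)\in U$ is not a local minimizer. We show that $Z$ is null.

For $t\in Z$, separate $\gamma(t)+\mathbb R\gamma'(t)$ from the nonempty set $L(\gamma(t))$. This gives $p_t\in N(\gamma(t))$ with $\|p_t\|=1$ and $\langle p_t,\gamma'(t)\rangle=0$. The sets $Z_e=\{t\in Z:\langle p_t,e\rangle>1/2\}$, $e\in D$, cover $Z$. For $t\in Z_e$, the functional $p_t$ is positive on $V_e$.

Let $s,t\in Z_e$ with $f(\gamma(s))\le f(\gamma(t))$. Since $\gamma(s)$ is not a local minimizer, it lies in the closure of $L(\gamma(t))$. Thus $\langle p_t,R_\gamma(s,t)\rangle\le0$, and $R_\gamma(s,t)\notin V_e$.

It follows that, if $\gamma\in O(e,n)$, then for each $i$ the set $Z_e$ misses $A_{n,i}$ or $A'_{n,i}$. Its closure then occupies at most nine tenths of each interval $[i/n,(i+1)/n]$. This happens for infinitely many $n$, so the closure has no density point and is null.

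*Step 3: local minimizers.* Each local minimum value of $f$ is the infimum of $f$ over a member of a fixed countable base. So there are only countably many such values. Let $\lambda>\inf f$ be one of them. Then $S_\lambda$ has an interior point $z$. Let $j(x)$ be the Minkowski functional of $S_\lambda-z$ evaluated at $x-z$. This function is convex and Lipschitz, and it equals $1$ on the boundary of $S_\lambda$.

No point with $j=1$ is a local minimizer of $j$. By Step 2, almost every $t$ with $j(\gamma(t))=1$ is transversal for $j$. At such a $t$, convexity shows that both one-sided derivatives of $j\circ\gamma$ are nonzero. So $t$ is isolated in $\{j\circ\gamma=1\}$, and this set is null.

Therefore, for almost every $t$ such that $\gamma(t)$ is a local minimizer with value $\lambda$, the point $\gamma(t)$ is interior to $S_\lambda$. Then $f$ is constant near $\gamma(t)$.

*Step 4: conclusion.* For almost every $t$ with $\gamma(t)\in U$ and $f(\gamma(t))>\inf f$, either $f$ is constant near $\gamma(t)$ or $t$ is transversal. The assertions are clear in the first case. In the second they follow from Theorem 4.3, applied on each component of $\gamma^{-1}(U)\cap(0,1)$. Finally, $0$ is a Fréchet subgradient at every global minimizer. □

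Sums of quasiconvex functions need not be quasiconvex. Along these curves they nevertheless obey the exact sum rule of convex analysis.

**Corollary 5.2.** *Let $X^*$ be separable, let $\gamma\in\mathcal G$, and let $f_1,\dots,f_k:U\to\mathbb R$ be continuous and quasiconvex. For almost every $t$ such that $x=\gamma(t)\in U$ is a global minimizer of none of the $f_i$,*
$$\partial^F(f_1+\dots+f_k)(x)=\partial^Ff_1(x)+\dots+\partial^Ff_k(x)\ne\emptyset.$$

**Proof.** The inclusion $\supset$ follows from the definition. Every element of the left-hand side is majorized by $\sum_if_i'(x;\cdot)$. By Theorem 5.1 this is the support function of the right-hand side, which is nonempty, convex and weak\* compact. □

## References

[1] Y. Benyamini, J. Lindenstrauss: Geometric Nonlinear Functional Analysis, Vol. 1, Providence, American Mathematical Society, 2000.

[2] J. M. Borwein, X. Wang: Cone-monotone functions: differentiability and continuity, Canadian Journal of Mathematics 57 (2005) 961–982.

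[3] J. Bourgain: On dentability and the Bishop–Phelps property, Israel Journal of Mathematics 28 (1977) 265–271.

[4] J.-P. Crouzeix: A review of continuity and differentiability properties of quasiconvex functions on $\mathbb R^n$, in: J.-P. Aubin, R. B. Vinter (eds.): Convex Analysis and Optimization, Pitman, Boston, 1982, 18–34.

[5] A. Daniilidis, N. Hadjisavvas, J. E. Martínez-Legaz: An appropriate subdifferential for quasiconvex functions, SIAM Journal on Optimization 12 (2001) 407–420.

[6] H. J. Greenberg, W. P. Pierskalla: Quasi-conjugate functions and surrogate duality, Cahiers du Centre d'Études de Recherche Opérationnelle 15 (1973) 437–448.

[7] R. E. Huff, P. D. Morris: Geometric characterizations of the Radon–Nikodym property in Banach spaces, Studia Mathematica 56 (1976) 157–164.

[8] J. E. Jayne, C. A. Rogers: Borel selectors for upper semi-continuous set-valued maps, Acta Mathematica 155 (1985) 41–79.

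[9] J. Lindenstrauss, D. Preiss: On Fréchet differentiability of Lipschitz maps between Banach spaces, Annals of Mathematics 157 (2003) 257–288.

[10] V. Lomonosov: A counterexample to the Bishop–Phelps theorem in complex spaces, Israel Journal of Mathematics 115 (2000) 25–28.

[11] J. E. Martínez-Legaz: Weak lower subdifferentials and applications, Optimization 21 (1990) 321–341.

[12] J. E. Martínez-Legaz, P. H. Sach: A new subdifferential in quasiconvex analysis, Journal of Convex Analysis 6 (1999) 1–11.

[13] R. R. Phelps: Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Mathematics 1364, Berlin, Springer, 1993.

[14] F. Plastria: Lower subdifferentiable functions and their minimization by cutting planes, Journal of Optimization Theory and Applications 46 (1985) 37–53.

[15] P. J. Rabier: Differentiability of quasiconvex functions on separable Banach spaces, Israel Journal of Mathematics 207 (2015) 11–51.

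[16] S. Saks: Theory of the Integral, 2nd ed., Warsaw, Monografie Matematyczne, 1937.

[17] C. Stegall: The Radon–Nikodym property in conjugate Banach spaces, Transactions of the American Mathematical Society 206 (1975) 213–223.

[18] C. Stegall: Optimization of functions on certain subsets of Banach spaces, Mathematische Annalen 236 (1978) 171–176.

[19] J. Tišer, L. Zajíček: A criterion of Γ-nullness and differentiability of convex and quasiconvex functions, Studia Mathematica 227 (2015) 149–164.

[20] D. Zagrodny: Approximate mean value theorem for upper subderivatives, Nonlinear Analysis 12 (1988) 1413–1428.

[21] L. Zajíček: Remarks on Fréchet differentiability of pointwise Lipschitz, cone-monotone and quasiconvex functions, Commentationes Mathematicae Universitatis Carolinae 55 (2014) 203–213.
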